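# A Short Analysis of Pareto Set Identification in a Multi-Output Linear Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kone, Kaufmann and Richert (2025) showed that their algorithm GEGE identifies the Pareto set of a linear bandit with $h$-dimensional features at a cost governed by the $h$ smallest gaps. We give a short, self-contained proof of this result in both its fixed-budget and fixed-confidence forms. The key observation is that the gap of every arm, optimal or not, is its distance to its nearest neighbour for one symmetric dissimilarity. A single inequality then shows, in both settings, that the accepted arms are optimal and that no arm is removed while another still needs it. The constant in the fixed-budget exponent improves from 1200 to 800.

## 1 INTRODUCTION

In a multi-objective bandit, pulling an arm returns a noisy vector of $d$ criteria. Pareto Set Identification (PSI) asks for the arms whose mean vector is dominated by no other. A learner may be given a number of pulls and try to err rarely (fixed budget). It may instead be given an error probability and try to stop early (fixed confidence).

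Kone, Kaufmann and Richert (2025), hereafter KKR, study the case where the $K$ mean vectors are linear in known features of dimension $h$. Their algorithm, G-optimal Empirical Gap Elimination (GEGE), repeatedly estimates how hard each arm is to classify and removes the easy ones. Their main result, Theorems 1 and 3 of that paper, bounds its cost using only $h$ of the $K$ gaps.

Two features of PSI lengthen their analysis. First, the gap has different definitions for optimal and sub-optimal arms, and the empirical status of an arm need not be its true status. Second, a correct decision can do harm: once an optimal arm is removed, an arm that it dominated may look optimal. We show that one identity resolves both difficulties.

**Related work** The PSI gaps are due to Auer et al. (2016). Kone et al. (2023) established several of their properties, including that the gap of a sub-optimal arm is attained against an optimal arm. Kone et al. (2024) gave the two-case expression (1) below and introduced elimination by empirical gaps, with its tie-breaking rule. Our invariant, that an active sub-optimal arm keeps its best dominator active, comes from that line of work and is the property $\mathcal P_r$ of KKR.

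For scalar linear bandits, bounds involving the $h$ smallest gaps were obtained by Tao et al. (2018) and, building on Sequential Halving (Karnin et al., 2013), by Yang and Tan (2022). Like KKR, we use the pigeonhole step of Successive Rejects (Audibert et al., 2010). Charging the cost of a round to its active arms is also standard (Even-Dar et al., 2006).

More recently, Li et al. (2026) applied a generalization of GEGE to prompt selection. Xue et al. (2026) isolate a deterministic correctness lemma for the successive-rejects form of gap elimination, and Shan et al. (2026) analyse a fixed-confidence form with pairwise comparisons. These two analyses use the same invariant and do not concern the linear model. We are not aware of an earlier appearance of the identity (3).

**Contributions** We prove both upper bounds of KKR from one identity (Lemma 1), one tail bound (Lemma 2) and one deterministic statement about a single round (Proposition 1). No lemma of KKR is assumed. The table shows what is replaced.

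| Step | In KKR | Here |
|---|---|---|
| Deviation of the gaps | Lemmas 4, 6 and 7, by cases on the arm's status | Read off from (3) |
| Best dominators stay active | Lemmas 5 and 8 (budget), Lemma 9 (confidence) | Inequality (6) |
| Accepted arms are optimal | Appendix D (budget), Lemma 10 (confidence) | The same inequality |
| Sum of the round lengths | Checkpoint rounds and overlapping blocks of indices (Appendix E.3) | One exchange of sums |

## 2 SETTING

Let $2\le h\le K$. Arm $i\in[K]$ has a known feature $x_i\in\mathbb R^h$ and mean $\mu_i=\Theta^\top x_i$, where $\Theta\in\mathbb R^{h\times d}$ is unknown. Pulling $a_t$ returns $y_t=\mu_{a_t}+\zeta_t$. The noise vectors $\zeta_t$ are i.i.d. and each coordinate is $\sigma$-subgaussian: $\mathbb E e^{\lambda\zeta_t(c)}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. The coordinates may be dependent.

Arm $j$ *dominates* $i$ if $\mu_j\ge\mu_i$ coordinatewise and $\mu_j\ne\mu_i$. It does so *strictly* if every coordinate is larger. The Pareto set $S^\star$ consists of the undominated arms, which are called optimal.

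**Notation** We write $a\wedge b=\min(a,b)$ and $a_+=\max(a,0)$. The pseudo-inverse of $V$ is $V^\dagger$, and $h_S$ is the dimension of the span of $\{x_i:i\in S\}$.

### 2.1 Gaps as Nearest-Neighbour Distances

Put
$$M(i,j)=\max_{c\in[d]}\,[\mu_i(c)-\mu_j(c)],\qquad g_i=\max_{j}\,[-M(i,j)].$$
The term $j=i$ gives $g_i\ge0$, and $g_i>0$ exactly when $i$ is strictly dominated. In the notation of KKR, $g_i=(\Delta_i^\star)_+$. The gap of arm $i$ is
$$\Delta_i=\begin{cases}g_i&\text{if }g_i>0,\\[2pt] \min_{j\ne i}\big[M(i,j)\wedge\big(M(j,i)_++g_j\big)\big]&\text{if }g_i=0.\end{cases}\tag{1}$$

Both theorems are void if a gap vanishes, so we assume $0<\Delta_1\le\dots\le\Delta_K$. A dominated arm with $g_i=0$ would have gap zero, so $S^\star=\{i:g_i=0\}$. The fixed-budget complexity is $H_{2,\mathrm{lin}}=\max_{i\le h}i/\Delta_i^2$.

The two cases of (1) merge once we introduce
$$\rho(i,j)=g_i+M(i,j)_+ .$$

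**Lemma 1.** *For any finite family of at least two vectors in $\mathbb R^d$, and all $i,j$,*
$$g_i\le g_j+M(j,i),\tag{2}$$
$$\Delta_i=\min_{k\ne i}\,\big[\rho(i,k)\wedge\rho(k,i)\big].\tag{3}$$

*Proof.* A maximum is subadditive, so $M(j,k)\le M(j,i)+M(i,k)$. Rearranging and maximizing over $k$ gives (2).

If $g_i=0$, then $M(i,k)\ge0$ for all $k$. Hence $\rho(i,k)=M(i,k)$, and (3) is the definition. If $g_i>0$, then $\rho(i,k)\ge g_i$, with equality when $k$ strictly dominates $i$, while $\rho(k,i)\ge g_i$ by (2). So the minimum is $g_i$. ∎

The bracket in (3) is symmetric in $i$ and $k$. Both members of a closest pair therefore have the smallest gap, so $\Delta_1=\Delta_2$.

### 2.2 Least Squares and Designs

GEGE samples through a routine $\mathrm{OptEstimator}(S,N,\kappa)$, defined for $S\subset[K]$, $\kappa\in(0,1/3]$ and integers $N\ge5h_S/\kappa^2$. It selects in advance arms $a_1,\dots,a_N\in S$ such that $V=\sum_tx_{a_t}x_{a_t}^\top$ has rank $h_S$ and
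$$x_i^\top V^\dagger x_i\le(1+6\kappa)\,h_S/N\qquad\text{for all }i\in S.\tag{4}$$
It pulls them and returns the least-squares estimates $\widehat\mu_i=\sum_t(x_i^\top V^\dagger x_{a_t})\,y_t$.

KKR implement (4) by taking a G-optimal design, whose value is $h_S$ (Kiefer and Wolfowitz, 1960), and rounding it to $N$ pulls at the price of a factor $1+6\kappa$ (Allen-Zhu et al., 2017, Theorem 2.1). Our results hold for every implementation that satisfies (4). Appendix A proves in a few lines that one exists, so neither citation is needed for the argument.

A hat will mean that a quantity is computed from the family $(\widehat\mu_i)_{i\in S}$.

**Lemma 2.** *For every $\eta>0$, the output of $\mathrm{OptEstimator}(S,N,\kappa)$ satisfies*
$$\mathbb P\Big(\max_{i,j\in S}|\widehat M(i,j)-M(i,j)|\ge\eta\Big)\le d\,|S|\exp\Big(-\frac{N\eta^2}{8(1+6\kappa)\sigma^2h_S}\Big).$$

If $h_S=0$, the estimates are exact and the right side is read as zero.

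*Proof.* Let $\xi_i=\widehat\mu_i-\mu_i$ and $s^2=(1+6\kappa)\sigma^2h_S/N$. Since $VV^\dagger x_i=x_i$, we have $\xi_i=\sum_t(x_i^\top V^\dagger x_{a_t})\zeta_t$. The squared coefficients sum to $x_i^\top V^\dagger x_i$, so each $\xi_i(c)$ is $s$-subgaussian by (4).

The maximum in the statement is at most $Z=\max_{i,j,c}[\xi_i(c)-\xi_j(c)]$, which we bound by the usual exponential-moment method. As $e^{(u-v)/2}\le(e^u+e^{-v})/2$,
$$\mathbb E\,e^{\lambda Z/2}\le\sum_{i\in S}\sum_{c\in[d]}\mathbb E\cosh(\lambda\xi_i(c))\le d\,|S|\,e^{\lambda^2s^2/2}.$$
Markov's inequality with $\lambda=\eta/(2s^2)$ gives $\mathbb P(Z\ge\eta)\le d\,|S|\,e^{-\eta^2/(8s^2)}$. ∎

## 3 THE GEGE ALGORITHMS AND THEIR GUARANTEES

### 3.1 Rounds and Empirical Gaps

GEGE starts with the active set $A_1=[K]$. Round $r$ calls OptEstimator on $A_r$ with fresh samples. From the family $(\widehat\mu_i)_{i\in A_r}$ alone, it computes $\widehat M$, $\widehat g$ and the gaps $\widehat\Delta$ of (1). We omit the index $r$ from these quantities and write $h_r=h_{A_r}$. The empirical Pareto set is $S_r=\{i\in A_r:\widehat g_i=0\}$.

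Some arms are then discarded, and the rest form $A_{r+1}$. A discarded arm is *accepted* if it lies in $S_r$ and *rejected* otherwise. At the end at most one arm is active, and it is returned together with the accepted arms.

The main text of KKR misprints $\widehat g_j$ as $\widehat g_i$ in the empirical version of (1). We use the definition in their Appendix C.1.

### 3.2 Fixed-budget algorithm

Let $L=\lceil\log_2h\rceil$.

> **Algorithm 1 (GEGE with budget $T$).** Set $N=\lfloor T/\log_2h\rfloor$. For $r=1,\dots,L$:
> 1. Call $\mathrm{OptEstimator}(A_r,N,1/3)$.
> 2. Keep the $\lceil h/2^r\rceil$ arms with the smallest $\widehat\Delta_i$. In a tie, arms of $S_r$ are kept first.

**Theorem 1.** *If $T\ge45h\log_2h$, Algorithm 1 fails to return $S^\star$ with probability at most*
$$d\,(K+h+L)\exp\Big(-\frac{T}{800\,\sigma^2H_{2,\mathrm{lin}}\,L}\Big).$$

Theorem 1 of KKR is this bound with 1200 in place of 800 and twice the prefactor.

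**Remark 1.** The value of $N$ follows KKR's pseudo-code, which can spend more than $T$ pulls when $h$ is not a power of two. Our proof uses only (4) and $N\ge\lfloor T/L\rfloor$. The theorem therefore also holds for $N=\lfloor T/L\rfloor$, which respects the budget. The design of Appendix A satisfies (4) for this $N$ over the whole stated range of $T$.

### 3.3 Fixed-confidence algorithm

For $\delta\in(0,1)$, let $\varepsilon_r=2^{-r-1}$, $\delta_r=6\delta/(\pi^2r^2)$ and
$$t_r=\Big\lceil\frac{32(1+3\varepsilon_r)\sigma^2h_r}{\varepsilon_r^2}\log\frac{d\,|A_r|}{\delta_r}\Big\rceil .$$

> **Algorithm 2 (GEGE with risk $\delta$).** For $r=1,2,\dots$, while $|A_r|>1$:
> 1. Call $\mathrm{OptEstimator}(A_r,t_r,\varepsilon_r/2)$.
> 2. Accept the arms of $S_r$ with $\widehat\Delta_i\ge\varepsilon_r$. Reject the arms of $A_r\setminus S_r$ with $\widehat\Delta_i\ge\varepsilon_r/2$.

We keep two normalizations that KKR use in their proof (Appendices E.3 and E.4). The first is that the gaps are below 1, which we need only for $\Delta_1,\dots,\Delta_h$. The second is that $t_r\ge20h_r/\varepsilon_r^2$, so that the call in step 1 is defined. This holds whenever $\sigma^2\log(3d/\delta)\ge5/8$, for example when $\sigma\ge1$.

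**Theorem 2.** *With probability at least $1-\delta$, Algorithm 2 returns $S^\star$ after at most $\lceil\log_2(1/\Delta_1)\rceil$ rounds and at most*
$$\log_2\frac2{\Delta_1}+\frac{14336}{3}\sum_{i=2}^h\frac{\sigma^2}{\Delta_i^2}\log\Big(\frac{Kd}{\delta}\log_2\frac2{\Delta_i}\Big)$$
*pulls.*

This is Theorem 3 of KKR, with the constant $56\cdot256/3$ that results from their Appendix E.3.

**Remark 2.** Algorithm 2 has the parameters used in KKR's proof: $t_r$ is from their Appendix E.3 and the precision $\varepsilon_r/2$ is from their Appendix E.4. Their pseudo-code prints the precision as $\varepsilon_r$, which does not match the factor $1+3\varepsilon_r$. It also prints $2\delta_r$ inside the logarithm, which amounts to running the algorithm at risk $2\delta$.

**Remark 3.** Neither normalization can simply be deleted. The bound is undefined if $\Delta_h\ge2$. For the second, take canonical features and $d=1$, with one mean equal to $1/2$ and the others zero. As $\sigma\to0$ the bound tends to two pulls, which cannot locate the best arm when $K$ is large. Appendix A gives a variant that is valid for every $\sigma>0$.

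## 4 UNIFIED ANALYSIS OF GEGE

For each sub-optimal arm $j$, fix an arm $j^\star$ attaining the maximum that defines $g_j$, so that
$$g_j+M(j,j^\star)=0.\tag{5}$$
By (2), $g_{j^\star}=0$, so $j^\star$ is optimal.

Call a set of arms *closed* if it contains $j^\star$ whenever it contains a sub-optimal arm $j$. The set $[K]$ is closed, and a closed set with at most one element lies in $S^\star$. So GEGE returns $S^\star$ on stopping, provided that every round classifies its discarded arms correctly and leaves a closed set.

For $\eta>0$, call round $r$ *$\eta$-accurate* if $|\widehat M(i,j)-M(i,j)|<\eta$ for all $i,j\in A_r$.

**Proposition 1.** *Suppose that $A_r$ is closed and round $r$ is $\eta$-accurate.*

*(a) Every $i\in A_r$ satisfies $\widehat\Delta_i>\Delta_i-2\eta$.*

*(b) The discarded arms are correctly classified and $A_{r+1}$ is closed, provided that:*

- *(C1) rejected arms have $\widehat\Delta_i\ge\eta$, and accepted arms have $\widehat\Delta_i\ge2\eta$;*
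- *(C2) if $i$ is accepted, every $j\in A_r\setminus S_r$ with $\widehat\Delta_j\ge\widehat\Delta_i$ is rejected.*

*Proof.* (a) For $i\in A_r$, the maximum defining $g_i$ is attained at $i$ or at $i^\star$, hence inside $A_r$. Therefore $|\widehat g_i-g_i|<\eta$, and $|\widehat\rho-\rho|<2\eta$ on pairs of active arms. Now apply (3) to the true and the empirical family. Restricting the minimum to $A_r$ can only increase it.

(b) A rejected arm has $\widehat g_i=\widehat\Delta_i\ge\eta$. Hence $g_i>0$ and the rejection is correct.

Let $j\in A_r$ be sub-optimal, and suppose that an arm $i\in\{j,j^\star\}$ is accepted. By (3), $\widehat\rho(j,j^\star)$ bounds the empirical gaps of both members of the pair, so
$$2\eta\le\widehat\Delta_i\le\widehat\rho(j,j^\star)=\max\big\{\widehat g_j,\ \widehat g_j+\widehat M(j,j^\star)\big\}.\tag{6}$$
The second entry of the maximum is less than $2\eta$, because its true value is zero by (5). Thus $\widehat g_j\ge\widehat\Delta_i>0$. This means that $j\notin S_r$ and $\widehat\Delta_j=\widehat g_j\ge\widehat\Delta_i$, so $j$ is rejected by (C2).

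For $i=j$ this is a contradiction, so no sub-optimal arm is accepted. For $i=j^\star$ it shows that $j^\star$ is not accepted if $j$ survives. Being optimal, $j^\star$ is not rejected either. Hence $A_{r+1}$ is closed. ∎

It remains to choose $\eta$ in each setting. Every round uses fresh samples, so Lemma 2 applies conditionally on the earlier rounds.

### 4.1 Proof of Theorem 1

Let $p_r=\lceil h/2^r\rceil+1\le h$ and $\eta_r=\Delta_{p_r}/4$. Suppose that $A_r$ is closed and round $r$ is $\eta_r$-accurate.

If $i$ is discarded, the set $A_{r+1}\cup\{i\}$ has $p_r$ elements, so it contains an arm $k\ge p_r$. By the selection rule and Proposition 1(a),
$$\widehat\Delta_i\ge\widehat\Delta_k>\Delta_{p_r}-2\eta_r=2\eta_r .$$
This gives (C1). Condition (C2) is the selection rule with its tie-breaking. By induction, the output is $S^\star$ if every round $r$ is $\eta_r$-accurate.

We have $h_r\le\min(h,|A_r|)=\lceil h/2^{r-1}\rceil\le2p_r$, so $h_r/\eta_r^2\le32H_{2,\mathrm{lin}}$. By Lemma 2 with $\kappa=1/3$, the error probability is at most
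$$\sum_{r=1}^Ld\,|A_r|\exp\Big(-\frac{N}{768\,\sigma^2H_{2,\mathrm{lin}}}\Big).$$
Here $\sum_{r\le L}|A_r|\le K+h+L$. Finally, $L\le2\log_2h$ gives $T/L\ge45$, so $N\ge\lfloor T/L\rfloor\ge\frac{44}{45}\,T/L$. Since $768\cdot\frac{45}{44}<800$, the theorem follows. ∎

### 4.2 Proof of Theorem 2

Let $\eta_r=\varepsilon_r/2$. By Lemma 2 and the choice of $t_r$, round $r$ is played and is not $\eta_r$-accurate with probability at most $\delta_r$. Since $\sum_r\delta_r=\delta$, we may assume that every round played is accurate.

Conditions (C1) and (C2) follow directly from the two thresholds of Algorithm 2. By induction, all decisions are correct and all active sets are closed.

For $i\le h$ let $r_i=\lceil\log_2(1/\Delta_i)\rceil\ge1$, so that $\Delta_i\ge2\varepsilon_{r_i}$. By Proposition 1(a), any arm $k\ge i$ that takes part in round $r_i$ has $\widehat\Delta_k>\varepsilon_{r_i}$ and is discarded. Thus a round $r$ played with $|A_r|\ge i$ has $r\le r_i$. In particular, there are at most $r_1$ rounds, and
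$$h_r\le\min(h,|A_r|)=\sum_{i=1}^h\mathbf 1\{|A_r|\ge i\}\le\sum_{i=1}^h\mathbf 1\{r\le r_i\}.$$

Since $\varepsilon_r\le1/4$ and $\pi^2/6\le K$, we have $t_r\le1+448\,\sigma^2h_r4^r\log(Kdr/\delta)$. Exchanging the sums and using $r_i\le\log_2(2/\Delta_i)$ gives
$$\begin{aligned}\sum_rt_r&\le r_1+448\,\sigma^2\sum_{i=1}^h\sum_{r=1}^{r_i}4^r\log\frac{Kdr}{\delta}\\&\le\log_2\frac2{\Delta_1}+448\cdot\frac{16}{3}\sum_{i=1}^h\frac{\sigma^2}{\Delta_i^2}\log\Big(\frac{Kd}\delta\log_2\frac2{\Delta_i}\Big).\end{aligned}$$
As $\Delta_1=\Delta_2$, the last sum is at most twice the sum over $2\le i\le h$. ∎

## 5 CONCLUSION AND FINAL REMARKS

Once the gaps are written as nearest-neighbour distances, a sub-optimal arm and its best dominator are controlled by the same number $\widehat\rho(j,j^\star)$. This is why the correctness of acceptances and the preservation of dominators need only one argument.

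Proposition 1 uses neither the linear model nor the way the estimates are produced. It therefore also applies to unstructured gap elimination, with any schedule that satisfies (C1) and (C2). The lower bounds of KKR, which are reductions to the unstructured problem, are separate results and are not revisited here.

## A EXISTENCE OF THE DESIGN

The following argument is not new. It is the exchange method of Fedorov (1972), as analysed by Madan et al. (2019).

**Lemma 3.** *If $N\ge h_S\ge1$, there are $a_1,\dots,a_N\in S$ such that $V$ has rank $h_S$ and $x_i^\top V^\dagger x_i\le h_S/(N-h_S+1)$ for all $i\in S$.*

*Proof.* Work in the span of the features of $S$. Choose $a_1,\dots,a_N$ to maximize $\det V$, which is then positive. Fix $i\in S$ and put
$$\ell=x_i^\top V^{-1}x_i,\qquad\ell_t=x_{a_t}^\top V^{-1}x_{a_t},\qquad w_t=x_i^\top V^{-1}x_{a_t}.$$
By the identity $\det(I+PQ)=\det(I+QP)$, replacing $a_t$ by $i$ multiplies $\det V$ by
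$$\det\begin{pmatrix}1+\ell&w_t\\-w_t&1-\ell_t\end{pmatrix}=(1+\ell)(1-\ell_t)+w_t^2 .$$
This factor is at most 1 by maximality. Sum over $t$, using $\sum_t\ell_t=h_S$ and $\sum_tw_t^2=\ell$. The result is $(1+\ell)(N-h_S)+\ell\le N$, which is the claim. ∎

Since $1+6\kappa\le3$, this design satisfies (4) as soon as $N\ge h_S/(2\kappa)$. That covers every $N\ge5h_S/\kappa^2$. It also covers Remark 1, where $\kappa=1/3$ and $N=\lfloor T/L\rfloor\ge22h$.

Finally, suppose that Algorithm 2 uses this design with $t_r+h_r$ pulls in round $r$. Then $x_i^\top V^\dagger x_i\le h_r/t_r$ for every $\sigma>0$, with no lower bound on $t_r$ required. Lemma 2 holds with $N=t_r$ in its bound, so Section 4.2 applies unchanged. The additional cost is $\sum_rh_r\le\sum_{i=1}^h\log_2(2/\Delta_i)$ pulls.
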